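\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{Single-input discrete-time bilinear systems are exactly universal\\ for the largest basin of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilinear systems have been proposed as a building block for nonlinear data-driven control because they approximate nonlinear systems. We show that, for the largest basin of attraction achievable by any controller, no approximation is needed. We consider discrete-time systems with unconstrained inputs and stabilizable linearization. For every polynomial plant of this kind we construct a single-input bilinear system whose largest basin meets a coordinate subspace exactly in the largest basin of the plant, and whose stabilizing inputs can be decoded into inputs for the plant. For bilinear systems with rational matrices, the sets that occur as such sections are precisely the effectively open neighborhoods of the origin. The same construction shows that, in some fixed dimension, no algorithm can approximate within a constant factor the radius of the largest stabilizable ball, even from noise-free data that determine the system.
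\end{abstract}

\section{Introduction}

Direct data-driven control computes a feedback law from the samples recorded in an experiment. For linear systems this leads to linear matrix inequalities (LMIs), and the stability they certify is global \cite{formulas}. For nonlinear systems one must also say from which initial states the controller works. Bisoffi, De~Persis and Tesi \cite{source} did so for discrete-time bilinear systems with a scalar input, by computing from data a linear gain and an ellipsoid contained in the basin of attraction. Their stated aim was a building block for general nonlinear systems, which bilinear systems approximate through Carleman linearization \cite{krener,brockett}. They also noted that linear gains and ellipsoids are restrictive.

Two questions underlie this program. The first is how much of a nonlinear stabilization problem a finite-dimensional bilinear system can capture. The second is how close a design for a bilinear system can get to the best possible basin. The goal of this paper is to answer both, taking as benchmark the largest basin that any controller can achieve.

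Many inner estimates of that basin are available. Model-based designs use LMIs \cite{tarbouriech,khlebnikov} or sums of squares \cite{vatani}. Data-based designs now cover noisy data and setpoints \cite{setpoint}, stochastic data \cite{endtoend} and rational controllers \cite{xie}. These results give sufficient conditions, and do not describe the set that they approximate from inside. Limitations of quadratic control Lyapunov functions for homogeneous bilinear models are shown in \cite{hanna}.

The passage from nonlinear to bilinear systems has been developed through the Koopman operator, see the overview \cite{overview}. There one asks the bilinear model to reproduce the trajectories of the plant under the same input. This can be done exactly only if the observation space of the plant is finite-dimensional (see \cite{fliess} for continuous time), so in general a remainder has to be bounded. We avoid this obstruction by giving the bilinear system a different task. Its input spells out a candidate trajectory of the plant, and its dynamics checks the candidate. The bilinear system can be brought to rest precisely when some correct candidate ends near the equilibrium.

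Negative results are known for neighboring problems. Sontag \cite{sontag} proved that controllability is NP-hard for a class of continuous-time bilinear subsystems; see also the survey \cite{survey}. Undecidability is known for stabilization by switching among finitely many matrices \cite{jungers}, and for reachability in linear systems whose inputs lie in a finite union of affine subspaces \cite{fijalkow}. It has recently been proved for stability of polynomial vector fields \cite{korda,shevchenko} and of continuous-time switched systems \cite{switched}. Closest to our subject, Gra\c{c}a and Zhong \cite{graca} constructed an analytic autonomous system with a noncomputable basin. These undecidability results rely on a constrained input or on dynamics that is nonlinear in the state. Neither is available here: the input ranges over the whole real line, and the solution is affine in the initial state and in each input sample.

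We work in discrete time, with unconstrained inputs and stabilizable linearizations. Our main contributions are an exact reduction of the basin problem for polynomial plants to that for single-input bilinear systems (Proposition~\ref{prop:plant}), and a necessary and sufficient condition for a set to be a coordinate section of the largest basin of such a system with rational matrices (Proposition~\ref{prop:char}). Thus the class chosen in \cite{source} loses nothing as a building block. For the same reason, no algorithm for the whole class can stay within a constant factor of the best achievable radius (Corollary~\ref{cor:data}).

\medskip\noindent\textbf{Structure.} Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the construction and the main results. Section~\ref{sec:example} shows the mechanism on a planar system and relates the results to LMI-based design.

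\medskip\noindent\textbf{Notation.} The Euclidean norm and the norm it induces are denoted by $\|\cdot\|$, and $(x,y)$ is a stacked column vector. For a scalar sequence $\phi$ we set $\|\phi\|_T^2:=\sum_{t=0}^T4^{-t}\phi(t)^2$. For a finite set $S$ of nonnegative integers, $S+1:=\{i+1:i\in S\}$ and $u_S(t):=\prod_{i\in S}u(t-i)$, with $u_\emptyset=1$. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\section{System description and problem formulation}\label{sec:problem}

As in \cite{source}, the bilinear system is
\begin{equation}\label{bil}
x^+=Ax+Bu+Dxu,\qquad x\in\R^n,\quad u\in\R .
\end{equation}
We call it \emph{rational} if $A$, $B$, $D$ have rational entries. It is a special case of the plant
\begin{equation}\label{plant}
\xi^+=f(\xi,v),\qquad \xi\in\R^k,\quad v\in\R^m,\qquad f(0,0)=0,
\end{equation}
where $f$ is polynomial unless stated otherwise.

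\begin{assumption}\label{ass}
The linearization at the origin is stabilizable. For \eqref{bil}, this means that the pair $(A,B)$ is stabilizable.
\end{assumption}

The \emph{largest basin} $\cB_f$ of \eqref{plant} is the set of initial states from which some input sequence makes the state converge to the origin. For \eqref{bil} we write $\cB$. This set contains the basin of attraction obtained with any controller. The next standard lemma shows that one controller attains it.

\begin{lemma}\label{lem:basin}
Under Assumption~\ref{ass}, there are rational matrices $K$ and $Q\succ0$ such that $v=K\xi$ makes the origin of \eqref{plant} asymptotically stable, with $\cE:=\{\xi:\xi^\top Q\xi<1\}$ invariant and contained in its basin. The set $\cB_f$ consists of the states that can be steered into $\cE$. Moreover, some static, possibly discontinuous, state feedback makes the origin asymptotically stable with basin equal to $\cB_f$.
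\end{lemma}

\begin{proof}
Take rational $K$ and $Q$ satisfying the strict Lyapunov inequality for the linearization, and multiply $Q$ by a large integer. This proves the first claim, and the second follows. For the third, apply $K\xi$ on $\cE$, the first value of a shortest input sequence leading into $\cE$ on $\cB_f\setminus\cE$, and zero elsewhere.
\end{proof}

We describe the shape of $\cB$ by its \emph{sections} and its size by its \emph{radius}:
\[
\cB|_k:=\{\theta\in\R^k:(\theta,0)\in\cB\},\qquad
r^\star:=\sup\{r:\ \|x\|\le r\Rightarrow x\in\cB\}.
\]
A set is \emph{effectively open} if it is the union of a family of open balls, with rational centers and radii, that some algorithm enumerates.

Data consist of triples $(x_i,u_i,x_i^+)$ satisfying \eqref{bil}, taken from one or several experiments. The matrices $X_0$, $U_0$, $V_0$, $X_1$ with columns $x_i$, $u_i$, $x_iu_i$, $x_i^+$ satisfy $X_1=AX_0+BU_0+DV_0$. We call the data \emph{complete} if the matrix obtained by stacking $X_0$, $U_0$, $V_0$ has full row rank, so that they determine the system. An example with $2n+1$ columns is
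\begin{equation}\label{data}
X_0=\begin{bmatrix}I&0&I\end{bmatrix},\qquad
U_0=\begin{bmatrix}0&1&\mathbf 1^\top\end{bmatrix},\qquad
V_0=\begin{bmatrix}0&0&I\end{bmatrix},
\end{equation}
where $\mathbf 1$ is the vector of ones.

\begin{problem}\label{prob}
For systems \eqref{bil} satisfying Assumption~\ref{ass}, determine
\begin{enumerate}[(a),nosep]
\item whether they can represent the largest basin of a plant \eqref{plant} without error;
\item which sets occur as sections $\cB|_k$ when the system is rational;
\item whether an algorithm with access to complete data can come within a constant factor of $r^\star$.
\end{enumerate}
\end{problem}

\begin{remark}
The design in \cite{source} uses a known bound $\|D\|\le\delta$. Rescaling the input multiplies $B$ and $D$ by a common factor and leaves $\cB$ unchanged. Hence our results also hold within the systems that satisfy this bound, for any given $\delta>0$.
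\end{remark}

\section{Exact embedding and characterization of the largest basin}\label{sec:main}

We first recall the theorem of Davis, Putnam, Robinson and Matiyasevich. It is needed for parts (b) and (c) of Problem~\ref{prob}, but not for part (a).

\begin{fact}[\cite{matiyasevich}]\label{fact}
For every computably enumerable set $\mathcal S$ of integer vectors of a given length, there is a polynomial $q$ with integer coefficients such that $\zeta\in\mathcal S$ if and only if $q(\zeta,\zeta')=0$ for some integer vector $\zeta'$.
\end{fact}

All results come from one construction, which starts from an auxiliary reachability problem. Let $f_1,\dots,f_J:\R^p\times\R^m\to\R^p$ and $g:\R^p\to\R$ be polynomial of degree at most $d$, where $d\ge2$ and $m=0$ is allowed. Let $1\le k\le p$ and $\rho>0$. Consider
\begin{equation}\label{aux}
s_{i+1}=f_{j_i}(s_i,v_i),\qquad s_0=(\theta,0),\quad\theta\in\R^k,
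\end{equation}
where the modes $j_i\in\{1,\dots,J\}$ and the inputs $v_i\in\R^m$ are free, and let
\[
\cW:=\{\theta\in\R^k:\ g(s_I)>0\text{ for some }I\ge0\text{ and some choice of modes and inputs}\}.
\]

We shall build a system \eqref{bil} with a quadratic function $y$ of the state that obeys
\begin{equation}\label{y}
y(t+1)=4y(t)+\|e(t)\|^2+u(t)+\nu(t).
\end{equation}
The input is read as a description of a solution to \eqref{aux}. The vector $e$ collects the mistakes in this description. The \emph{reward} $\nu$ can outweigh $\|e\|^2$ by a large amount only if the solution really reaches $\{g>0\}$. We first define the mistakes, then make them multi-affine in the input, and finally realize \eqref{y}.

Set
\[
\ell:=J+4+(2d+1)(p+m+1),\qquad H:=2\ell+1,\qquad L:=3\ell+2 .
\]
Extend any input sequence by $u(t)=0$ for $t<0$. The \emph{frame} at time $t$ consists of the samples $u(t),\dots,u(t-\ell)$. From it we read a weight $\kappa$, the reward $\nu$ and selectors $\sigma_0,\dots,\sigma_{J+1}$:
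\begin{gather*}
\kappa(t):=u(t)u(t-1)u(t-\ell),\qquad \nu(t):=\kappa(t)u(t-2),\\
\sigma_j(t):=u(t-2-j)\quad(1\le j\le J+1),\qquad \sigma_0(t):=1-\textstyle\sum_{j=1}^{J+1}\sigma_j(t).
\end{gather*}
The other samples of the frame are split into $p+m+1$ \emph{blocks} of $2d+1$ samples. In each block we \emph{select} a sample of least absolute value. The selected samples form the vector
\[
z(t)=(s(t),v(t),w(t))\in\R^p\times\R^m\times\R .
\]
We let $j(t)$ be an index that maximizes $|\sigma_j(t)|$. Ties are broken by a fixed rule. Since the selectors sum to one,
\begin{equation}\label{sel}
|\sigma_{j(t)}(t)|\ge 1/(J+2).
\end{equation}

Next, let $\Lambda(z):=\Lambda_0(1+\|z\|^2)^d$ for $z=(s,v,w)$. We choose the integer $\Lambda_0\ge1$ so that, for all $j$ and whenever $\|s-s'\|\le1$,
\begin{equation}\label{lip}
\|f_j(s,v)-f_j(s',v)\|\le\Lambda(z)\|s-s'\|,\qquad w^2|g(s)-g(s')|\le\Lambda(z)\|s-s'\|.
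\end{equation}
The derivatives involved have degree at most $d+1\le 2d$, so $\Lambda_0$ can be computed from bounds on the coefficients. Weighting errors by a polynomial that dominates the derivatives is a device of Richardson \cite{richardson}.

Let $\vartheta(t):=\theta$ for $t=\ell$ and $\vartheta(t):=0$ otherwise. We omit the argument $t$ and mark values at time $t-H$ by a superscript minus. The \emph{residuals} are
\begin{align*}
R_0&:=\big(\kappa\,(s-(\vartheta,0)),\ \ \nu\big),\\
R_j&:=\big(\kappa\,(s-f_j(s^-,v^-)),\ \ \kappa\Lambda(z^-)-\kappa^-,\ \ \nu\big),\qquad 1\le j\le J,\\
R_{J+1}&:=\big(\kappa s,\ \ \kappa\Lambda(z^-)-\kappa^-,\ \ \kappa\,(1-(w^-)^2g(s^-)),\ \ \nu-\kappa\big).
\end{align*}
They check, respectively, the start of a solution, a step in mode $j$, and a claim that the target has been reached. Let $\varepsilon(t):=\|R_{j(t)}(t)\|$. The next lemma shows that an undeserved reward is paid for by the residuals.

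\begin{lemma}\label{lem:sound}
Let $0\notin\cW$. For every $\theta$ and every input sequence $u$, at least one of the following holds.
\begin{enumerate}[(i),nosep]
\item The solution to \eqref{aux} with $j_i=j(\ell+(i+1)H)$ and $v_i=v(\ell+iH)$ is defined up to some step $I\ge0$ and satisfies $g(s_I)>0$.
\item $\|\nu\|_T\le5\|\varepsilon\|_T$ for all $T\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We execute the announced moves exactly. Let $\hat s(t):=0$ for $t<0$ and, for $t\ge0$,
\[
\hat s(t):=\begin{cases}(\vartheta(t),0)&\text{if }j(t)=0,\\ f_{j(t)}(\hat s(t-H),v(t-H))&\text{if }1\le j(t)\le J,\\ 0&\text{if }j(t)=J+1.\end{cases}
\]
Tracing back through $t,t-H,\dots$, each $\hat s(t)$ is the end point of a solution to \eqref{aux}. This solution starts either from $0$, or from $(\theta,0)$ at time $\ell$. If $g(\hat s(t))>0$ for some $t$, the first case is excluded by $0\notin\cW$, and (i) holds.

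Suppose then that $g(\hat s(t))\le0$ for all $t$. Define
\[
\chi:=\min\{1,\|s-\hat s\|\},\qquad \Delta:=|\kappa|\chi,
\]
and note that $\Delta(t)=0$ for $t<0$. If $j(t)=0$, then $\Delta\le\varepsilon$ and $|\nu|\le\varepsilon$. If $j(t)\ge1$, then $|\kappa|\Lambda(z^-)\le|\kappa^-|+\varepsilon$, and hence
\begin{equation}\label{pass}
|\kappa|\Lambda(z^-)\chi^-\le\Delta^-+\varepsilon .
\end{equation}

For $1\le j(t)\le J$ we have
\[
\chi\le\|s-f_{j(t)}(s^-,v^-)\|+\Lambda(z^-)\chi^- .
\]
This follows from \eqref{lip} if $\chi^-<1$, and from $\Lambda\ge1$ if $\chi^-=1$. Multiplying by $|\kappa|$ and using \eqref{pass} gives $\Delta\le\Delta^-+2\varepsilon$. Also $|\nu|\le\varepsilon$.

For $j(t)=J+1$ we have $\Delta\le\varepsilon$. Since $g(\hat s^-)\le0$, the same two cases give
\[
1\le|1-(w^-)^2g(s^-)|+\Lambda(z^-)\chi^- .
\]
Therefore $|\kappa|\le\Delta^-+2\varepsilon$ and $|\nu|\le\Delta^-+3\varepsilon$.

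In all cases $\Delta\le\Delta^-+2\varepsilon$ and $|\nu|\le\Delta^-+3\varepsilon$. Because $\|\Delta^-\|_T\le\frac12\|\Delta\|_T$, the first inequality yields $\|\Delta\|_T\le4\|\varepsilon\|_T$. The second then yields (ii).
\end{proof}

System \eqref{bil} cannot square an input sample, so it cannot compute the residuals. This is why each entry of $z$ occupies a whole block. The next lemma replaces powers by products of copies, as in polarization, and controls the error when the copies disagree. We write $\iota$ for the first unit vector.

\begin{lemma}\label{lem:multi}
There are vectors $e_S\in\R^M$ and matrices $E_S\in\R^{M\times k}$, indexed by sets with at most $2d+4$ elements, such that
\begin{equation}\label{e}
e(t):=\sum_{S\subseteq\{0,\dots,L-1\}}e_S\,u_S(t)+\sum_{S\subseteq\{0,\dots,\ell\}}u_S(t)\,E_S\,\vartheta(t)
\end{equation}
has the following properties for all $\theta$, $u$ and $t$.
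\begin{enumerate}[(i),nosep]
\item $\|e\|^2\ge u^2+4^\ell\rho^{-2}\|\vartheta\|^2+25\,\varepsilon^2$.
\item Suppose that $\sigma_jR_j=0$ for all $j$, and that either $\kappa=0$ or each block of the frames at $t$ and $t-H$ is constant. Then $e=(u,\,2^\ell\rho^{-1}\vartheta,\,0)$.
\item $e_\emptyset=0$, $e_{\{0\}}=\iota$, and $e_{\{i\}}=0$ for $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\alpha$ a \emph{position} if $u(t-\alpha)$ belongs to a block of the frame at $t$ or at $t-H$. Let the vector $C(t)$ list all products
\[
\big(u(t-\alpha)-u(t-\alpha')\big)\,u_S(t),
\]
where $\alpha\ne\alpha'$ are positions in the same block and $S$ is a set of at most $2d-1$ positions other than $\alpha,\alpha'$.

Let $\pi$ be a monomial of degree at most $2d$ in the entries of $(z,z^-)$. Form $\tilde\pi$ by replacing the $b$-th power of each entry with the product of the first $b$ samples of its block. We claim that
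\begin{equation}\label{polar}
|\pi-\tilde\pi|\le2d\,\|C\| .
\end{equation}
Change the factors of $\tilde\pi$ into those of $\pi$ one at a time. Each change has the form $(u(t-\alpha)-u(t-\alpha'))\,\psi$, where $\alpha'$ is the selected position in the block of $\alpha$. We may assume $\alpha\neq\alpha'$. The product $\psi$ has at most $2d-1$ factors. Some are selected samples, and the others are samples at distinct positions different from $\alpha,\alpha'$.

Replace the selected samples in $\psi$, one after another, by samples of the same block at positions different from $\alpha$, $\alpha'$ and those of the other factors. At most $2d$ of the $2d+1$ positions are excluded, so this is possible. It does not decrease $|\psi|$, because a selected sample is the smallest of its block in absolute value. Each change is thus bounded in absolute value by an entry of $C$, which proves \eqref{polar}.

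Let $\tilde R_j$ be obtained from $R_j$ by replacing each monomial $\pi$ with $\tilde\pi$. In $R_j$ these monomials have degree at most $2d$ and, when nonconstant, are multiplied by $\kappa$. Hence $\|R_j-\tilde R_j\|\le c_1\|\kappa C\|$ for all $j$, with an integer $c_1$ computed from the coefficients. Set $\Gamma:=5(J+2+c_1)$ and
\[
e:=\big(u,\ \ 2^\ell\rho^{-1}\vartheta,\ \ \Gamma\kappa C,\ \ \Gamma\sigma_0\tilde R_0,\ \dots,\ \Gamma\sigma_{J+1}\tilde R_{J+1}\big).
\]
The frames at $t$ and $t-H$ are disjoint and lie among $u(t),\dots,u(t-L+1)$. In each product above, the factors use different samples. So $e$ is multi-affine of degree at most $2d+4$ in these samples. The vector $\vartheta$ appears only in the second component and in $\sigma_0\tilde R_0$, and this gives the form \eqref{e}.

By \eqref{sel},
\[
5\varepsilon\le5(J+2)\|\sigma_{j(t)}\tilde R_{j(t)}\|+5c_1\|\kappa C\|\le\Gamma\max\{\|\sigma_{j(t)}\tilde R_{j(t)}\|,\|\kappa C\|\},
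\]
which gives (i). Under the hypotheses of (ii) we have $\kappa C=0$, so $\tilde R_j=R_j$ and (ii) follows. Finally, apart from the components $u$ and $2^\ell\rho^{-1}\vartheta$, every monomial in $e$ is a multiple of $\kappa$ or $\kappa^-$. This gives (iii).
\end{proof}

The square $\|e\|^2$ in \eqref{y} is still not multi-affine. We obtain it from the identity $\sum_ie_i^2=(\sum_ie_i)^2-2\sum_{i<j}e_ie_j$, by storing the sum and the cross terms in the state. Cross terms are multi-affine when their factors are at least $L$ steps apart. We therefore form the sum with the delayed recursion
\begin{equation}\label{a}
a(t)=2^L\,\Pi\,a(t-L)+e(t),
\end{equation}
where $\Pi$ is the cyclic shift of the $M$ coordinates. This recursion is unstable, but it can be reset by isolated pulses.

\begin{lemma}\label{lem:pulses}
Let $e(t)=\iota u(t)$ in \eqref{a}. Starting at any time $t$, the history $(a(t-1),\dots,a(t-L))$ can be brought to zero by $ML$ input pulses spaced $ML+1$ steps apart. The heights of the pulses are linear functions of that history.
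\end{lemma}

\begin{proof}
The sequence $\bar a(t):=2^{-t}a(t)$ satisfies $\bar a(t)=\Pi\bar a(t-L)+2^{-t}\iota u(t)$. At each step, the $ML$ scalar entries of its history advance along a single cycle of length $ML$, and $2^{-t}u(t)$ is added to the entry in one fixed place. The pulse times cover all residues modulo $ML$. Each entry therefore receives exactly one pulse, which we choose to cancel it.
\end{proof}

We can now define the bilinear system. Its state consists of a scalar $c$ and of
\begin{align*}
\eta_{h,S}&\in\R^k&&\text{for }0\le h\le\ell,\ S\subseteq\{1,\dots,h\},\\
\mu_S&\in\R&&\text{for }\emptyset\ne S\subseteq\{1,\dots,L-1\},\\
\beta_{h,S}&\in\R^M&&\text{for }1\le h\le L,\ S\subseteq\{1,\dots,h-1\},
\end{align*}
where all sets have at most $2d+4$ elements. The first $k$ coordinates of the state are $\eta_{0,\emptyset}$. We use the abbreviations $\mu_\emptyset:=1$ and, when $0\in S$,
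\begin{equation}\label{abbr}
\eta_{h,S}:=u\,\eta_{h,S\setminus\{0\}},\qquad\mu_S:=u\,\mu_{S\setminus\{0\}},\qquad\beta_{h,S}:=u\,\beta_{h,S\setminus\{0\}} .
\end{equation}
The dynamics is
\begin{subequations}\label{sys}
\begin{gather}
\eta_{0,\emptyset}^+=0,\qquad\eta_{h+1,S+1}^+=\eta_{h,S},\qquad\mu_{S+1}^+=\mu_S,\qquad\beta_{h+1,S+1}^+=\beta_{h,S},\label{sys:shift}\\
\beta_{1,\emptyset}^+=2^L\Pi\beta_{L,\emptyset}+\sum_Se_S\,\mu_S+\sum_SE_S\,\eta_{\ell,S},\label{sys:a}\\
c^+=4c-2^{L+1}\sum_Se_S^\top\Pi\beta_{L,S}+u+\mu_{\{0,1,2,\ell\}},\label{sys:c}
\end{gather}
\end{subequations}
where \eqref{sys:shift} defines the update of all components other than $\beta_{1,\emptyset}$ and $c$. Since $e_\emptyset=0$, there is no constant term, and \eqref{sys} has the form \eqref{bil}.

The dimension $n$ of \eqref{sys} depends only on $(k,p,m,J,d)$. There are at most $(L+1)^{2d+4}$ sets $S$, and $M\le 1+k+(L+1)^{2d+1}+(J+2)(p+3)$. So $n$ is bounded by a polynomial in $p+m+J$ when $d$ is fixed. If $\rho$ and the coefficients of $f_j$ and $g$ are rational, then \eqref{sys} is rational and can be computed from them.

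We set
\[
y:=c+\sum_{h=1}^L4^{h-1}\|\beta_{h,\emptyset}\|^2 .
\]
A state is \emph{clean} if its only nonzero components are among $c$, $\theta:=\eta_{0,\emptyset}$ and the $\beta_{h,\emptyset}$, and if either $\theta=0$ or all $\beta_{h,\emptyset}$ vanish. In particular, every state $(\theta,0)$ is clean and has $y=0$.

\begin{lemma}\label{lem:real}
System \eqref{sys} has the following properties.
\begin{enumerate}[(i),nosep]
\item From a clean state and for any input, $\beta_{h,\emptyset}(t)=a(t-h)$ with $a$ satisfying \eqref{a}, and \eqref{y} holds.
\item From any state, $L$ steps of zero input lead to a clean state with $\theta=0$.
\item Assumption~\ref{ass} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $a(-h):=\beta_{h,\emptyset}(0)$ and $a(t):=\beta_{1,\emptyset}(t+1)$ for $t\ge0$. Since $u_{S+1}(t+1)=u_S(t)$, induction on $t$ in \eqref{sys:shift} gives
\[
\mu_S(t)=u_S(t),\qquad\beta_{h,S}(t)=u_S(t)\,a(t-h),\qquad
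\eta_{h,S}(t)=\begin{cases}u_S(t)\,\theta&\text{if }t=h,\\0&\text{otherwise.}\end{cases}
\]
Thus \eqref{sys:a} is \eqref{a}. At every time, either $\vartheta(t)=0$ or $a(t-L)=0$, because the initial state is clean and $\ell<L$. So \eqref{sys:c} reads
\[
c(t+1)=4c(t)-2^{L+1}e(t)^\top\Pi a(t-L)+u(t)+\nu(t).
\]
As $\Pi$ is orthogonal,
\[
(y-c)(t+1)-4(y-c)(t)=\|a(t)\|^2-4^L\|a(t-L)\|^2=2^{L+1}e(t)^\top\Pi a(t-L)+\|e(t)\|^2 .
\]
The sum of the last two equations is \eqref{y}.

(ii) All components $\eta$ vanish after $\ell+1$ steps. Consider a component $\mu$ or $\beta$ with $S\ne\emptyset$ at a time $t\geq L$. Traced back by $i=\min S$ steps through \eqref{sys:shift}, it equals one of the products \eqref{abbr} at time $t-i\ge0$. For $t=L$ this product is zero.

(iii) In the linearization, all products \eqref{abbr} are replaced by zero, except $\mu_{\{0\}}=u$. By the argument for (ii), from time $L$ on the only components that can be nonzero are $c$, the $\beta_{h,\emptyset}$ and the $\mu_{\{i\}}$. By Lemma~\ref{lem:multi}(iii), the first two evolve according to $c^+=4c+u$ and \eqref{a} with $e=\iota u$. The former system is controllable with eigenvalue $4$. The latter is controllable by Lemma~\ref{lem:pulses}, and its eigenvalues have modulus $2$. The spectra are disjoint, so one input steers both to zero. A further $L$ steps of zero input clear the $\mu_{\{i\}}$. Hence the linearization is null controllable, and so stabilizable.
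\end{proof}

The next lemma links the largest basin of \eqref{sys} to the set $\cW$.

\begin{lemma}\label{lem:key}
For system \eqref{sys}, the following hold.
\begin{enumerate}[(i),nosep]
\item If $\theta\in\cW$, the state $(\theta,0)$ can be steered to the origin in finite time.
\item If $0\in\cW$, every state can be steered to the origin in finite time.
\item Let $0\notin\cW$ and $\|\theta\|\ge\rho$. If an input keeps the solution from $(\theta,0)$ bounded, then it satisfies Lemma~\ref{lem:sound}(i). In particular, $\theta\in\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:real}(ii), claims (i) and (ii) follow once we steer to the origin an arbitrary clean state with $\theta\in\cW$. Take a solution to \eqref{aux} with $g(s_I)>0$, and define
\[
z_i:=(s_i,v_i,0)\quad(0\le i<I),\qquad z_I:=(s_I,0,g(s_I)^{-1/2}),\qquad z_{I+1}:=0 .
\]
Let $\lambda_0:=1$, $\lambda_{i+1}:=\lambda_i/\Lambda(z_i)$ and $t_i:=\ell+iH$. For a real parameter $N$, fill the frames at $t_0,\dots,t_{I+1}$ as follows.
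\begin{itemize}[nosep]
\item Set $u(t_i)=u(t_i-1)=N$ and $u(t_i-\ell)=\lambda_iN$, so that $\kappa(t_i)=\lambda_iN^3$.
\item Make each block constant, with $z(t_i)=z_i$.
\item Make one selector equal to one and the others zero. Its index is $0$ for $i=0$, it is $j_{i-1}$ for $1\le i\le I$, and it is $J+1$ for $i=I+1$.
\item Set $u(t_i-2)=0$ for $i\le I$, and $u(t_{I+1}-2)=1$.
\end{itemize}
All other samples up to time $t_{I+2}$ are zero. After that, apply the pulses of Lemma~\ref{lem:pulses}, followed by $L$ zeros. Let $T$ be the total length, which does not depend on $N$.

Distinct filled frames and pulses are more than $\ell$ steps apart. Since $\kappa(t)$ contains the factor $u(t)u(t-\ell)$, it vanishes outside $t_0,\dots,t_{I+1}$. The hypotheses of Lemma~\ref{lem:multi}(ii) then hold at all times:
\begin{itemize}[nosep]
\item at $t_0,\dots,t_{I+1}$, the blocks are constant and the selected residual is zero by construction;
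\item at $t_{I+2}$, the frame is zero, so $\kappa=0$, $R_0=0$ and $\sigma_j=0$ for $j\ge1$;
\item at any other time, $\kappa=\kappa^-=0$, so all residuals vanish.
\end{itemize}
Hence $e=(u,2^\ell\rho^{-1}\vartheta,0)$ throughout. It follows that the history of $a$ before the pulses is affine in $N$, that the pulses reset it, and that the whole input is affine in $N$. By Lemma~\ref{lem:real}(ii), at time $T$ all components of the state vanish except possibly $c(T)=y(T)$.

The reward is zero except for $\nu(t_{I+1})=\lambda_{I+1}N^3$. By \eqref{y},
\[
y(T)=4^{T-1-t_{I+1}}\lambda_{I+1}N^3+(\text{a polynomial in $N$ of degree at most two}).
\]
This cubic has a real root, and for that value of $N$ we get $x(T)=0$.

For (iii), suppose that Lemma~\ref{lem:sound}(i) fails, so that $\|\nu\|_T^2\le25\|\varepsilon\|_T^2$ for all $T$. Use \eqref{y} with $y(0)=0$, Lemma~\ref{lem:multi}(i) and the bound $b^2+b\ge-\frac14$. For all $T\ge\ell$,
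\[
4^{-T}y(T+1)=\sum_{t=0}^T4^{-t}\big(\|e\|^2+u+\nu\big)
\ge\frac{\|\theta\|^2}{\rho^2}+\sum_{t=0}^T4^{-t}\big(u^2+u+\nu^2+\nu\big)\ge1-\frac12\cdot\frac43=\frac13 .
\]
So $y$ is unbounded, and therefore so is the state.
\end{proof}

We can now state the two main results. The first answers part (a) of Problem~\ref{prob}.

\begin{proposition}\label{prop:plant}
Let the polynomial plant \eqref{plant}, with real coefficients, satisfy Assumption~\ref{ass}, and let $\cE$ be as in Lemma~\ref{lem:basin}. There is a single-input bilinear system \eqref{bil} satisfying Assumption~\ref{ass} such that:
\begin{enumerate}[(i),nosep]
\item $\cB|_k=\cB_f$;
\item if an input $u$ keeps the solution to \eqref{bil} from $(\theta,0)$ bounded, then the inputs $v_i=v(\ell+iH)$ selected from its samples steer the plant from $\theta$ into $\cE$ in finite time;
\item for $f$ of fixed degree, $n$ is bounded by a polynomial in $k+m$.
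\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\rho$ such that $\|\xi\|<\rho$ implies $\xi\in\cE$. Take $J=1$, $p=2k$, $s=(\theta,\zeta)$ and
\[
f_1(s,v):=\big(\theta,\ f(\theta+\zeta,v)-\theta\big),\qquad
g(s):=\|\theta\|^2\big(1-(\theta+\zeta)^\top Q(\theta+\zeta)\big).
\]
Along \eqref{aux}, the sum $\theta+\zeta$ is the state of the plant started at $\theta$. By Lemma~\ref{lem:basin}, $\cW=\cB_f\setminus\{0\}$. The corresponding system \eqref{sys} satisfies Assumption~\ref{ass} and (iii).

Claim (ii) is trivial for $\|\theta\|<\rho$, and is Lemma~\ref{lem:key}(iii) otherwise. It implies $\cB|_k\subseteq\cB_f$. The reverse inclusion follows from Lemma~\ref{lem:key}(i) and $0\in\cB$.
\end{proof}

By (ii), a controller for the bilinear system can be used for the plant with no loss of basin. One simulates the bilinear closed loop from $(\xi(0),0)$, applies the inputs $v_i$ to the plant, and switches to $v=K\xi$ when the plant enters $\cE$.

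The second main result answers part (b). Its necessity part adapts the known fact that basins are effectively open \cite{zhong}; the substance is the sufficiency.

\begin{proposition}\label{prop:char}
For a set $\Omega\subseteq\R^k$, the following are equivalent.
\begin{enumerate}[(i),nosep]
\item $\Omega=\cB|_k$ for some rational system \eqref{bil}, of some dimension $n\ge k$, satisfying Assumption~\ref{ass}.
\item $\Omega$ is effectively open and contains the origin.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i). Clearly $0\in\Omega$. For each finite rational input sequence, consider the set of $\theta$ such that this sequence steers $(\theta,0)$ into the ellipsoid $\cE$ that Lemma~\ref{lem:basin} gives for \eqref{bil}. Each such set is defined by one strict polynomial inequality with rational coefficients. By Lemma~\ref{lem:basin} and continuity, their union is $\Omega$. Each is the union of the rational balls it contains, and containment is decidable by Tarski's theorem \cite{tarski}. Enumerating all pairs of an input sequence and a ball proves (ii).

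Assume (ii), and choose a rational $\rho>0$ such that $\|\theta\|<\rho$ implies $\theta\in\Omega$. Let $\mathcal S$ be the set of $(\zeta_1,\zeta_2,\zeta_3)\in\Z^k\times\Z\times\Z$ with $\zeta_2,\zeta_3>0$ such that the ball of center $\zeta_1/\zeta_3$ and radius $\zeta_2/\zeta_3$ appears in the enumeration of $\Omega$. This set is computably enumerable. Let $q$ be given by Fact~\ref{fact}, and let $\zeta$ collect all its variables. Take $m=0$, $s=(\theta,\zeta)$ and
\[
g(s):=\|\theta\|^2\Big(\zeta_2^2\big(1-q(\zeta)^2\big)-\|\zeta_3\theta-\zeta_1\|^2\Big).
\]
Let the maps $f_j$ add $1$ or $-1$ to one entry of $\zeta$ and leave the rest of $s$ unchanged. The states reachable from $(\theta,0)$ are exactly the $(\theta,\zeta)$ with $\zeta$ integer.

At such a state, $g>0$ if and only if $\theta\ne0$, $q(\zeta)=0$, and $\theta$ lies in the ball encoded by $\zeta$. Hence $\cW=\Omega\setminus\{0\}$. For the rational system \eqref{sys}, Lemma~\ref{lem:key}(i) gives $\Omega\subseteq\cB|_k$. If $\theta\notin\Omega$, then $\|\theta\|\ge\rho$, and Lemma~\ref{lem:key}(iii) gives $\theta\notin\cB|_k$.
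\end{proof}

Proposition~\ref{prop:char} extends the equality of basins beyond polynomial plants. In the next corollary, computability is meant in the sense of computable analysis \cite{weihrauch}. It covers, for instance, maps composed of polynomials with rational coefficients, sines, exponentials and saturations.

\begin{corollary}
Let $f$ in \eqref{plant} be a computable map, not necessarily polynomial, such that $\cB_f$ contains a neighborhood of the origin. Then $\cB_f=\cB|_k$ for some rational system \eqref{bil} satisfying Assumption~\ref{ass}.
\end{corollary}

\begin{proof}
Fix an open ball of rational radius that is centered at the origin and contained in $\cB_f$. By continuity, $\cB_f$ is the union of the preimages of this ball under the transition maps of all finite rational input sequences. These maps are uniformly computable, so the preimages are uniformly effectively open \cite{weihrauch}. Proposition~\ref{prop:char} applies to their union.
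\end{proof}

The characterization also produces individual systems whose basins cannot be computed.

\begin{corollary}
Among the rational systems \eqref{bil} satisfying Assumption~\ref{ass}:
\begin{enumerate}[(i),nosep]
\item there is one for which membership of integer points in $\cB$ is undecidable;
\item there is one for which $\cB|_1=(-b,b)$ with $b$ a noncomputable real number.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal S$ be a computably enumerable, undecidable set of positive integers. For (i), apply Proposition~\ref{prop:char} to the union of the intervals $(i-\frac12,i+\frac12)$ over $i\in\mathcal S\cup\{0\}$. For (ii), take $b=\sum_{i\in\mathcal S}4^{-i}$. Computing $b$ would decide $\mathcal S$, while $(-b,b)$ is the union of the intervals given by the partial sums along an enumeration of $\mathcal S$.
\end{proof}

Finally, the answer to part (c) of Problem~\ref{prob} is negative.

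\begin{corollary}\label{cor:data}
There is a dimension $n$ for which the following holds. Consider algorithms that receive rational complete data, or the matrices $A,B,D$, of a rational system \eqref{bil} of dimension $n$ satisfying Assumption~\ref{ass}.
\begin{enumerate}[(i),nosep]
\item No such algorithm distinguishes systems in which every state can be steered to the origin in finite time from systems with $r^\star\le1$. In particular, global asymptotic stabilizability by possibly discontinuous state feedback is undecidable.
\item For no constant $\gamma\ge1$ is there such an algorithm that, given also an integer target radius $\bar r\geq1$, always returns a rational $r$ with $\min\{\bar r,r^\star\}/\gamma\le r\le r^\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal S$ be a computably enumerable, undecidable set of positive integers, and let $q(i,\zeta)$ be given by Fact~\ref{fact}. For each $i$, take $k=1$, $m=0$, $\rho=1$, $s=(\theta,\zeta)$, maps $f_j$ that add $\pm1$ to one entry of $\zeta$, and $g(s):=1-q(i,\zeta)^2$. A single degree bound $d$ works for all $i$, so the dimension of \eqref{sys} does not depend on $i$. Its matrices, and the data \eqref{data} with the corresponding $X_1$, are computable from $i$.

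If $i\in\mathcal S$, then $\cW=\R$. By Lemma~\ref{lem:key}(ii), every state can be steered to the origin in finite time. So $r^\star=\infty$, and Lemma~\ref{lem:basin} gives a globally stabilizing feedback. If $i\notin\mathcal S$, then $\cW=\emptyset$. By Lemma~\ref{lem:key}(iii), $(1,0,\dots,0)\notin\cB$, so $r^\star\le1$. This proves (i).

For (ii), choose $\bar r\ge2\gamma$. The algorithm would return $r\ge2$ in the first case and $r\le1$ in the second, and would thus decide $\mathcal S$.
\end{proof}

\section{Example}\label{sec:example}

\subsection{A planar system}

The mechanism behind \eqref{y} is already visible for
\[
A=\begin{bmatrix}2&0\\0&4\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad D=\begin{bmatrix}0&0\\-4&0\end{bmatrix}.
\]
The pair $(A,B)$ is controllable. With $x=(a,c)$ and $y:=c+a^2$, the dynamics becomes
\[
a^+=2a+u,\qquad y^+=4y+u^2+u .
\]
Although the system is affine in $u$, the function $y$ is charged $u^2$. Since $u^2+u\ge-\frac14$, the set $\{y\ge\frac1{12}\}$ is invariant under all inputs.

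Conversely, let $y<\frac1{12}$ and write $u(t)=2^{t+1}\omega_t-\frac12$ for $0\le t<T$. Then $x(T)=0$ if and only if
\[
\sum_{t<T}\omega_t=\tfrac12-a-2^{-T-1},\qquad\sum_{t<T}\omega_t^2=\tfrac1{12}(1-4^{-T})-y .
\]
The hyperplane is at distance $O(T^{-1/2})$ from the origin, while the radius of the sphere tends to a positive limit. They meet for large $T$. Therefore $\cB=\{(a,c):c+a^2<\frac1{12}\}$. System \eqref{sys} adds to this picture a reward that lets the input cross the barrier by exhibiting a successful solution to \eqref{aux}.

\subsection{Comparison with LMI-based design}

The design in \cite[Prop.~1]{source} is feasible for every system satisfying Assumption~\ref{ass} when it is run on the data \eqref{data}. In the notation of that proposition, take $K$ and $P\succ0$ with $(A+BK)P(A+BK)^\top\prec P$, and let $Y=\begin{bmatrix}P&PK^\top&0\end{bmatrix}$. Then $X_0Y^\top=P$ and $V_0Y^\top=0$, and the matrix inequality splits into two. One is homogeneous in $(P,Y,\epsilon_1,\epsilon_2)$ and holds for large $\epsilon_1$ and small $\epsilon_2>0$. The other is $\delta^2\epsilon_1P\prec\epsilon_2I$, and holds once all four variables are scaled down by a common factor.

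So that design certifies some ellipsoid for each system in the proof of Corollary~\ref{cor:data}. However, some of these systems are globally stabilizable while no choice of its decision variables certifies the ball of radius $2$. Otherwise Tarski's procedure, applied to the existence of such variables, would decide $\mathcal S$. The same argument applies to rational controllers and polynomial Lyapunov functions of any fixed degree.

\subsection{Discussion}

Proposition~\ref{prop:plant} is a structural result and is not meant as a numerical method. It needs the coefficients of the plant, and it uses a large dimension and large inputs. We have not estimated the dimension in Corollary~\ref{cor:data}, which therefore says nothing about small systems.

Propositions~\ref{prop:plant} and~\ref{prop:char} describe $\cB$ on a subspace, much as a Carleman model represents the plant only on the image of the lifting. We make no claim about the volume of the complement of $\cB$, or about robustness of the construction to perturbations of the matrices. Finally, the benchmark $r^\star$ allows arbitrary controllers. Corollary~\ref{cor:data} does not exclude designs that are nearly optimal among linear gains and quadratic Lyapunov functions.

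\section{Conclusions}

For discrete-time systems with unconstrained inputs and stabilizable linearization, we showed that the largest basin of every polynomial plant is a coordinate section of the largest basin of a single-input bilinear system. For rational matrices, these sections are exactly the effectively open neighborhoods of the origin. In a sufficiently large dimension, no algorithm stays within a constant factor of the best achievable radius, even with complete data.

The corresponding characterization for bounded inputs and for continuous time is not addressed here. Another question is the smallest dimension in which the radius of the largest basin ceases to be computable.

\end{document}
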